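# THE CUBIC SPHERICAL OPTIMIZATION PROBLEM WITH SPARSE SLICES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The cubic three-spherical optimization problem is easy when all slices of the tensor are diagonal. We ask which other common sparsity patterns make it easy. For every subgraph-closed class of patterns, we show that the problem is polynomial time solvable if the class omits some path and some spider, and NP-hard otherwise. In particular, it is NP-hard for bidiagonal slices. We then give a deterministic polynomial time approximation scheme (PTAS) when all but a fixed number of rows and columns of the pattern have a bounded number of entries. Finally, assuming the exponential time hypothesis, we determine exactly which subgraph-closed classes excluding a fixed minor admit a PTAS. Under that hypothesis there is none even for forests of diameter four, although every forest admits a 1/2-bound.

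## 1. INTRODUCTION

For a real $n\times p\times q$ tensor $\mathcal C=(c_{ijk})$, the cubic three-spherical optimization problem is

$$(1.1)\qquad \min\ \ \mathcal Cxyz=\sum_{i,j,k}c_{ijk}x_iy_jz_k\qquad \text{s.t.}\quad \|x\|=\|y\|=\|z\|=1 .$$

Its optimal value is $-\sigma(\mathcal C)$, where $\sigma=\sigma(\mathcal C)$ is the spectral norm of $\mathcal C$. The *slices* of $\mathcal C$ are the matrices $C^{(k)}=(c_{ijk})_{ij}$. Its *pattern* is the bipartite graph whose vertices are the $n$ rows and $p$ columns, with $i$ adjacent to $j$ when $c_{ijk}\ne0$ for some $k$.

Problem (1.1) is NP-hard [12, 13, 23]. Under the exponential time hypothesis (ETH), which says that 3-SAT needs time exponential in the number of variables, it has no PTAS [11]. Quality bounds of order $\ell^{-1/2}$ [12, 23] and $(\log \ell/\ell)^{1/2}$ [22] are available, where $\ell=\min\{n,p,q\}$. Bounds in terms of the number of nonzero entries appear in [4].

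Zhang, Qi and Ye [23] found two polynomial time solvable cases: diagonal slices, up to an orthogonal change of coordinates, and $\ell=2$. Hu, Jiang and Li [14] extended the second case to every fixed $\ell$. After permuting the modes, both cases are conditions on the pattern alone. In the first it is a matching, and in the second one of its sides is small. This suggests a question that we have not found in the literature: *for which patterns is (1.1) tractable?*

By a *class* we mean a family $\mathcal G$ of bipartite graphs closed under isomorphism and taking subgraphs. We write $\mathrm P(\mathcal G)$ for (1.1) restricted to rational tensors with pattern in $\mathcal G$. The number of slices is unrestricted. The pattern is read in the given coordinates; we do not search for a basis that makes the slices sparse.

A *$(1-\epsilon)$-approximation solution* is a feasible point of value at most $-(1-\epsilon)\sigma$. A PTAS finds one in polynomial time for each fixed $\epsilon$. *Polynomial time solvable* means that one can be found in time polynomial in the input length and $\log(1/\epsilon)$.

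Besides paths, two families of trees govern the answer.

- The *spider* $S_m$ consists of $m$ paths of length two that share one end.
- The tree $T_{r,m}$ consists of $m$ paths of length $r$ that share one end, with $m$ leaves attached to the far end of each.

**Contributions.** First, we prove that $\mathrm P(\mathcal G)$ is polynomial time solvable if $\mathcal G$ omits some path and some spider, and NP-hard otherwise (Theorem 3.2). The positive half contains the diagonal case and the fixed-dimension case of [14]. The negative half shows that adding one superdiagonal to diagonal slices already causes NP-hardness. These results occupy Sections 2 and 3.

Next, in Section 4, we give a PTAS for patterns with a bounded number of vertices of large degree. This covers banded slices, arrowhead slices and all patterns of bounded degree.

Last, let $\mathcal G$ exclude a fixed minor, as forests, planar graphs and graphs of bounded treewidth do. Assuming ETH, $\mathrm P(\mathcal G)$ has a PTAS if and only if, for every $r$, the class omits some $T_{r,m}$ (Theorem 5.3). Section 5 also gives a constant quality bound for all such classes and shows that the assumption on minors cannot be dropped.

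## 2. REFORMULATION AND NP-HARDNESS

Let $V$ and $E$ be the vertex and edge sets of the pattern, and let $c_e=(c_{ijk})_k\in\mathbb R^q$ for $e=ij$. Let $M(z)$ be the symmetric $V\times V$ matrix with entry $c_e^\top z$ on each edge $e$ and zeros elsewhere. We call $c_e^\top z$ the *weight* of $e$. Thus a tensor is specified by a bipartite graph with a linear form on each edge.

Define a symmetric bilinear map $\Phi$ by $z^\top\Phi(w,w')=w^\top M(z)w'$, and put $\Phi(w)=\Phi(w,w)$. For $w=(x,y)$ we have $\Phi(w)=2\,\mathcal Cxy$ and $2\|x\|\|y\|\le\|w\|^2$. Hence

$$(2.1)\qquad \sigma=\max_{\|z\|=1}\lambda_{\max}(M(z))=\max_{\|w\|\le 1}\|\Phi(w)\|.$$

Moreover $\|M(z)\|\le\sigma\|z\|$, $\|\Phi(w,w')\|\le\sigma\|w\|\|w'\|$ and $\|c_e\|\le\sigma$. Any $w$ in the unit ball yields a feasible point of value at most $-\|\Phi(w)\|$. If the pattern is disconnected, $\sigma$ is the maximum over its components.

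We begin with spiders. As in [21], the reduction rests on the Motzkin–Straus theorem [20]: a graph with adjacency matrix $(a_{ij})$ and clique number $\kappa$ satisfies
$$\max_{\|z\|=1}Q(z)=1-1/\kappa,\qquad Q(z):=\sum_{i,j} a_{ij}z_i^2z_j^2 .$$

**Theorem 2.1.** *Problem (1.1) is NP-hard when the pattern is a subgraph of a spider, even with an inverse polynomial relative error.*

*Proof.* Take a graph on $n\ge2$ vertices and put $\eta=1/(2n)$. Give the spider one leg for each pair $(i,j)$, with inner weight $z_i$ and outer weight $\eta a_{ij}z_j$. For a unit $z$, the row of the center shows that $\tau=\lambda_{\max}(M(z))^2\ge n$. Eliminating the legs from the eigenvalue equation gives $\sum_{i,j}z_i^2/(\tau-\eta^2a_{ij}z_j^2)=1$, that is,
$$\tau-n=\eta^2\sum_{i,j}\frac{a_{ij}z_i^2z_j^2}{\tau-\eta^2z_j^2}.$$
Therefore $Q(z)\le\tau(\tau-n)/\eta^2\le Q(z)+2\eta^2$. Maximizing over $z$,
$$0\le 4n^2\sigma^2(\sigma^2-n)-(1-1/\kappa)\le 1/(2n^2).$$
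The possible values of $1-1/\kappa$ are more than $1/n^2$ apart, so $\sigma$ to inverse polynomial accuracy determines $\kappa$. □

Paths are more delicate, because each vertex meets only two linear forms. We let a vertex interact with many forms through a chain of auxiliary vertices on geometrically separated scales. The device is in the spirit of the perturbation gadgets of [16].

**Theorem 2.2.** *It is NP-hard to decide whether $\sigma(\mathcal C)\ge1$ when all slices are upper bidiagonal. This holds under the promise that otherwise $\sigma(\mathcal C)\le1-\epsilon$, for a given $\epsilon>0$ of polynomial bit length.*

*Proof.* We reduce from PARTITION: given positive integers $s_1,\dots,s_d$ with $d\geq2$, is $s^\top\xi=0$ for some $\xi\in\{\pm1\}^d$? Let $S=\sum_k s_k$.

*Step 1: a biquadratic polynomial.* For $\xi\in\mathbb R^d$ and $v=(v_0,\dots,v_d)$, let
$$E_0=\sum_{k=1}^d\big[(1+\xi_k^2)(v_{k-1}^2+v_k^2)-4\xi_kv_{k-1}v_k\big]+(s^\top\xi)^2v_0^2 .$$
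For a yes-instance, $E_0=0$ at a solution $\xi$ with $v_0=1$ and $v_k=\xi_kv_{k-1}$. For a no-instance, we claim that for all $\xi$ and $v$,
$$(2.2)\qquad E_0\ge\gamma_0\|v\|^2,\qquad \gamma_0=\frac1{4(d+1)(1+S)^2}.$$
The $k$th bracket is at least $(|v_k|-|v_{k-1}|)^2$, and also at least $(1-|\xi_k|)^2(v_{k-1}^2+v_k^2)$. Let $\|v\|=1$, $e=\sqrt{E_0}$ and $m=1/(2\sqrt{d+1})$. If $e>m/d$, then (2.2) holds. Otherwise every $|v_k|$ is at least $m$, because one of them is at least $2m$. Then $|1-|\xi_k||\le e/m$ and $|s^\top\xi|\le e/m$. Rounding $\xi$ to signs gives $1\le(1+S)e/m$, which is (2.2).

*Step 2: making the quadratic dependence on $\xi$ isotropic.* In $E_0$, the coefficient of $v_i^2$ is a constant plus a nonnegative quadratic form in $\xi$. Use Lagrange's identity
$$\|s\|^2\|\xi\|^2-(s^\top\xi)^2=\sum_{k<l}(s_k\xi_l-s_l\xi_k)^2$$
to write this form as
$$b_i\|\xi\|^2-\sum_{l=1}^{L}a_{il}^2 .$$
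Here $L=d^2$, $b_0=1+\|s\|^2$, $b_i=1$ for $i\geq1$, and the $a_{il}$ are integer linear forms in $\xi$, possibly zero. With $B=\sum_i b_i$ we have $\sum_{i,l} a_{il}^2\le B\|\xi\|^2$. Put
$$\gamma=\frac{\gamma_0}{4(L+1)(4d+1)},\qquad \rho=\frac{\gamma}{48B}.$$

Introduce variables $u_{il}$, $0\le i\le d$, $0\le l\le L$, in lexicographic order. Set $v_i=u_{i0}$ and $t_{il}=\rho^{\,l-L-1}(u_{il}-u_{i,l-1})$ for $l\ge1$. Define
$$E_1=\sum_{k=1}^d\big(v_{k-1}^2+v_k^2-4\xi_ku_{k-1,L}v_k\big)+\sum_ib_i\|\xi\|^2v_i^2+\sum_{i,l}\big(t_{il}^2-2a_{il}u_{i,l-1}t_{il}\big).$$
Apart from the middle sum, this is a tridiagonal quadratic form in $u$ with coefficients affine in $\xi$. Expanding gives $E_1=E_0+D-R$, where
$$D=\sum_{i,l}(t_{il}-a_{il}v_i)^2,\qquad R=4\sum_k\xi_k(u_{k-1,L}-v_{k-1})v_k+2\sum_{i,l}a_{il}(u_{i,l-1}-v_i)t_{il}.$$
Summing a geometric series gives $|u_{il}-v_i|\le2\rho^{L+1-l}\|t\|$, and hence
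$$|(u_{i,l-1}-v_i)t_{il}|\le2\rho\|t\|\,|u_{il}-u_{i,l-1}|.$$
By the Cauchy–Schwarz inequality, $|R|\le16\rho\sqrt B\,\|t\|\|\xi\|\|u\|$. Since $\|t\|\le\sqrt D+\sqrt B\|\xi\|\|u\|$, we obtain
$$(2.3)\qquad |R|\le D+(64\rho^2B+16\rho B)\|\xi\|^2\|u\|^2\le D+\gamma\|\xi\|^2\|u\|^2 .$$

Now let
$$E_2=E_1+\|\xi\|^2\sum_{i,l}\theta_{il}u_{il}^2+\gamma\|u\|^2-\gamma_0\|v\|^2 .$$
We choose $\theta_{il}\in[2\gamma,3\gamma]$ so that the total coefficient of $\|\xi\|^2u_{il}^2$ is the square of a rational number of polynomial bit length. For a no-instance, (2.2) and (2.3) give $E_2\ge\gamma(1+\|\xi\|^2)\|u\|^2$.

For a yes-instance, take the zero $(\xi,v)$ of Step 1 and set $t_{il}=a_{il}v_i$. Then $D=0$ and $|u_{il}|\le1+2\rho\sqrt{Bd}\le2$, so $\|u\|^2\le4(L+1)\|v\|^2$. Consequently
$$E_2\le(4d+1)\gamma\|u\|^2-\gamma_0\|v\|^2\le0 .$$

*Step 3: the tensor.* A rational diagonal change of variables $u\mapsto y$ turns $E_2$ into
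$$E_2=\|\xi\|^2\|y\|^2-2y^\top U(\xi)y,\qquad U(\xi)=U_0+\sum_{k=1}^d\xi_kU_k,$$
with rational upper bidiagonal matrices $U_k$. Since $\|y\|^2\le B\|u\|^2$, a no-instance satisfies $E_2\ge\gamma'(1+\|\xi\|^2)\|y\|^2$ with $\gamma'=\gamma/B$.

Let $K=1+\sum_{k\geq0}\|U_k\|_F^2$ and $\eta=\gamma'/(2K)$. Take the slices $I+\eta^2U_0,\ \eta U_1,\dots,\eta U_d$. For $z=(1,\eta\xi)$, their combination is $\mathcal Cz=I+\eta^2U(\xi)$, and
$$\|z\|^2\|y\|^2-\|(\mathcal Cz)y\|^2=\eta^2\big(E_2-\eta^2\|U(\xi)y\|^2\big).$$
For a yes-instance, the right side is nonpositive at some $y\ne0$, so $\sigma\ge1$. For a no-instance, $\|U(\xi)\|^2\le K(1+\|\xi\|^2)$ shows that it is at least $\frac12\eta^2\gamma'\|z\|^2\|y\|^2$. The multiples of these vectors $z$ are dense, so $\sigma^2\le1-\eta^2\gamma'/2$. All numbers in the construction have polynomial bit length. □

*Remark.* This reduction uses exponentially small gaps. We do not know whether bidiagonal slices admit a fully polynomial time approximation scheme.

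## 3. POLYNOMIAL TIME SOLVABLE CASES OF (1.1)

We use the following theorem of Grigoriev and Pasechnik [10, Theorem 1.2 and Remark 1.3]. Let $Q_1,\dots,Q_k$ be rational polynomials of degree at most two in any number of variables, and let $F$ be a rational polynomial in $k$ variables. For fixed $k$ and $\deg F$, one can decide in polynomial time whether $F(Q_1,\dots,Q_k)$ has a real zero. If so, one can compute a zero as a vector of algebraic numbers and approximate it to polynomially many bits.

**Theorem 3.1.** *Fix $a$. If each component of the pattern has a vertex cover of size at most $a$, then (1.1) is polynomial time solvable.*

*Proof.* Treat each component separately, and find a cover $H$ by enumeration. Write $w=h+\omega$, where $h$ is supported on $H$ and $\omega$ vanishes on $H$. Then $\Phi(\omega)=0$, so
$$\Phi(w)=\Phi(h)+2\sum_{u\in H}w_u\Phi(e_u,\omega),$$
where $e_u$ is a coordinate vector. Thus $\|\Phi(w)\|^2$ is a polynomial of degree at most four in $O(a^3)$ quantities of degree at most two. These are the coordinates $w_u$, the forms $c_e^\top\Phi(e_u,\omega)$ and the forms $\Phi(e_u,\omega)^\top\Phi(e_{u'},\omega)$, where $u,u'\in H$ and $e$ lies inside $H$.

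By (2.1), $\sigma^2\ge\tau$ if and only if
$$(\|w\|^2-1)^2+(\|\Phi(w)\|^2-\tau-t^2)^2=0$$
has a real solution $(w,t)$. Apply the quoted theorem, and bisect on $\tau$ between $\max_e\|c_e\|^2$ and $\sum_e\|c_e\|^2$. □

**Theorem 3.2.** *If a class $\mathcal G$ omits some path and some spider, then $\mathrm P(\mathcal G)$ is polynomial time solvable. Otherwise it is NP-hard.*

*Proof.* Choose $m$ so that $\mathcal G$ omits $S_m$ and the path on $m$ vertices. Take a depth-first search tree of a connected member of $\mathcal G$. Its depth is less than $m$, and every vertex has fewer than $m$ children that are not leaves. Hence it has at most $m^m$ non-leaf vertices. They cover all edges of the graph, since every edge joins a vertex to one of its ancestors. So Theorem 3.1 applies.

Otherwise $\mathcal G$ contains all spiders or all paths. The pattern of bidiagonal slices is a subgraph of a path, so Theorem 2.1 or Theorem 2.2 applies. □

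## 4. PTAS OF (1.1)

Let $s(\mathcal C)$ be the largest spectral norm of a matrix obtained from $\mathcal C$ by fixing the index $i$ or the index $j$. Clearly $s(\mathcal C)\le\sigma$.

**Lemma 4.1.** *Suppose that the pattern can be oriented with all out-degrees at most $d$. Then, for unit vectors $w$ and $z$,*
$$\sum_{uv\in E}|w_uw_vM_{uv}(z)|\le\sqrt d\,s(\mathcal C).$$
*In particular, $\sigma\le2\sqrt d\,s(\mathcal C)$.*

*Proof.* Every row of $M(z)$ has length at most $s(\mathcal C)$. Grouping the edges by their heads, the sum is at most
$$s(\mathcal C)\sum_v|w_v|\Big(\sum_{u\to v}w_u^2\Big)^{1/2}\le s(\mathcal C)\Big(\sum_v\sum_{u\to v}w_u^2\Big)^{1/2}\le\sqrt d\,s(\mathcal C).\qquad\square$$

Fix $a,\Delta\ge1$, and suppose that the set $H$ of vertices of degree greater than $\Delta$ has at most $a$ elements. Lemma 4.1 applies with $d=\max\{a,\Delta\}$, so $\sigma$ is known up to a constant factor. By trying a bounded number of scalings, we may assume $1/2\le\sigma\le1$.

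Let $P$ be the projection that sets the coordinates in $H$ to zero. For a small rational $\delta>0$, let $\mathcal N$ be the set of all averages of $\lceil\Delta^2/\delta^2\rceil$ vectors from $\{0\}\cup\{\pm\Delta c_e:e\in E\}$. The next lemma is Maurey's sampling argument, which was applied to operator norms in [5].

**Lemma 4.2.** *If $P\omega=\omega$ and $\|\omega\|\le1$, then $\|\Phi(\omega)-\nu\|\le\delta$ for some $\nu\in\mathcal N$.*

*Proof.* We have $\Phi(\omega)=\sum_{uv\in E}2\omega_u\omega_vc_{uv}$ and $\sum_{uv\in E}2|\omega_u\omega_v|\le\Delta$. So $\Phi(\omega)$ is the mean of a random vector in $\{0\}\cup\{\pm\Delta c_e\}$. The average of $t$ independent copies has mean square error at most $\Delta^2/t$. □

The edges at $H$ are not covered by this lemma. To handle them, we guess a part $\mu$ of an optimal vector. We then improve the guess until changing the sign of the remaining part hardly affects the objective. The progress measure is of the kind used by Frieze and Kannan [8].

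*Algorithm* 4.1.

- Initial step: Let $\mathcal L$ be the set of vectors in the unit ball that are supported on $H$ and whose entries are multiples of $\delta/a$.
- Iterative step (repeat $\lfloor\delta^{-2}\rfloor$ times): For all current $\mu\in\mathcal L$ and all $\nu\in\mathcal N$, put $v=\Phi(\mu)+\nu$. Scale each nonzero $g\in\{P\mu,\ PM(v)\mu\}$ by a rational factor so that $1/2\le\|g\|\le1$, and add $\mu\pm\delta g$ to $\mathcal L$.
- Final step: For all $\mu\in\mathcal L$ with $\|\mu\|^2\le1+8\delta$ and all $\nu\in\mathcal N$, put $v=\Phi(\mu)+\nu$ and maximize
$$\psi(\omega)=2v^\top\big(\Phi(\mu)+\Phi(\omega)\big)-\|v\|^2+4\|\Phi(\mu,\omega)\|^2$$
subject to $\omega\perp\mu$ and $\|\mu\|^2+\|\omega\|^2\le1+8\delta$. Normalize the nonzero vectors $\mu\pm\omega$ so obtained, and return the one with the largest $\|\Phi(\cdot)\|$.

**Theorem 4.1.** *For fixed $a$ and $\Delta$, there is a deterministic PTAS for (1.1) on patterns with at most $a$ vertices of degree greater than $\Delta$.*

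*Proof.* The list has at most $(2a/\delta+1)^a(1+4|\mathcal N|)^{1/\delta^2}$ elements. Since $\psi$ is a constant plus a quadratic form, each maximization is an eigenvalue problem, which we solve to accuracy $\delta$. So the running time is polynomial for fixed $\delta$. Below, all constants in $O(\delta)$ are absolute.

For all $\mu$ and $\omega$,
$$(4.1)\qquad \tfrac12\|\Phi(\mu+\omega)\|^2+\tfrac12\|\Phi(\mu-\omega)\|^2=\psi(\omega)+\|\Phi(\omega)-\nu\|^2 .$$
It therefore suffices to exhibit $\mu$, $\nu$ and a feasible $\omega$ with $\psi(\omega)\ge\sigma^2-O(\delta)$.

Round the $H$-coordinates of an optimal vector toward zero to multiples of $\delta/a$. This gives $w$ with $\|w\|\le1$ and $\|\Phi(w)\|\ge\sigma-2\delta$. Start with $\mu=w-Pw$ and $\omega=Pw$.

Given $\mu$ and $\omega$, choose $\nu$ by Lemma 4.2. If one of the scaled vectors $\pm g$, say $g$, has $g^\top\omega\ge\delta$, replace $(\mu,\omega)$ by $(\mu+\delta g,\ \omega-\delta g)$. This preserves $\mu+\omega=w$ and $P\omega=\omega$, and it decreases $\|\omega\|^2$ by at least $\delta^2$. So the process stops after at most $\delta^{-2}$ replacements, with $\mu\in\mathcal L$.

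At that point $\|\omega\|\le1$, $\|\mu\|\le2$, $\|v\|\le6$, and
$$(4.2)\qquad |\mu^\top\omega|\le2\delta\|\mu\|,\qquad |v^\top\Phi(\mu,\omega)|=|\omega^\top M(v)\mu|\le24\delta .$$
The difference $\|\Phi(\mu+\omega)\|^2-\|\Phi(\mu-\omega)\|^2$ equals $8(\Phi(\mu)+\Phi(\omega))^\top\Phi(\mu,\omega)$. It is $O(\delta)$, by (4.2) and $\|\Phi(\mu)+\Phi(\omega)-v\|\le\delta$. Hence (4.1) gives $\psi(\omega)\ge\sigma^2-O(\delta)$.

By (4.2), $\|\mu\|^2+\|\omega\|^2\le1+8\delta$. Projecting $\omega$ onto $\mu^\perp$ moves it by at most $2\delta$, makes it feasible, and changes $\psi$ by $O(\delta)$. Since $\sigma\ge1/2$, the output is a $(1-O(\delta))$-approximation solution. □

To allow many vertices of large degree, we localize the problem in the manner of Baker [3]. Two facts about $K_h$-minor-free graphs are needed.

- They can be oriented with out-degrees at most a constant $d=d(h)$ [18].
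- For every $\pi>0$ there is $R=R(h,\pi)$ such that each of them has a random vertex partition with the following properties. Vertices in the same part are at distance at most $R$, and each edge joins different parts with probability at most $\pi$. See [17] and [2, Theorem 3].

For $U\subseteq V$, let $\mathcal C[U]$ be the subtensor on the rows and columns in $U$.

**Lemma 4.3.** *For all $h$ and $\epsilon>0$ there is $R$ such that every $K_h$-minor-free pattern has a ball $U$ of radius $R$ with $\sigma(\mathcal C[U])\ge(1-\epsilon)\sigma(\mathcal C)$.*

*Proof.* Take unit vectors with $w^\top M(z)w=\sigma$, and a random partition with $\pi=\epsilon/(2\sqrt d)$. By Lemma 4.1, deleting the entries between different parts lowers $w^\top M(z)w$ by at most $\epsilon\sigma$ in expectation. The remaining matrix is block diagonal, so for some partition one block has an eigenvalue at least $(1-\epsilon)\sigma$. That block lies in a ball of radius $R$. □

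The condition in the next theorem is closely related to having tree rank at most two in the sense of [9]. The counting argument in the proof is a special case of Lemma 4.3 there.

**Theorem 4.2.** *Suppose that the class $\mathcal G$ excludes a fixed minor and, for every $r$, omits some $T_{r,m}$. Then $\mathrm P(\mathcal G)$ has a PTAS.*

*Proof.* Given $\epsilon$, take $R\geq1$ from Lemma 4.3. Choose $m$ so that $\mathcal G$ omits $T_{1,m},\dots,T_{R,m}$. Let $\Delta=m(R+m)+1$, which bounds the order of each of these trees. Call a vertex *heavy* if its degree exceeds $\Delta$. We claim that a ball of radius $R$ contains at most $(mR)^R$ heavy vertices.

Take a breadth-first search tree of the ball, and keep only the paths from the center to heavy vertices. Suppose that some vertex $u$ has $mR$ children in this tree. Choose a heavy vertex in the subtree of each child. Then $m$ of them lie at the same distance $r\le R$ from $u$, along paths that meet only in $u$. Since they are heavy, we can greedily attach $m$ new leaves to each. This produces $T_{r,m}$, a contradiction. So every vertex has fewer than $mR$ children, and the claim follows.

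Apply Theorem 4.1 to every ball and return the best solution. Its value is at most $-(1-\epsilon)^2\sigma$. □

## 5. RELATIVE QUALITY BOUND AND NONEXISTENCE OF PTAS

The matrix attaining $s(\mathcal C)$ and its leading singular vectors give a feasible point of value $-s(\mathcal C)$. Lemma 4.1 therefore yields a version of [23, Theorem 5.1] in which the dimension is replaced by a measure of sparsity.

**Theorem 5.1.** *If the pattern can be oriented with out-degrees at most $d$, then a $\frac1{2\sqrt d}$-bound for (1.1), that is, a feasible point of value at most $-\sigma/(2\sqrt d)$, is obtained from singular value computations. In particular, forests admit a $\frac12$-bound, and every class excluding a fixed minor admits a constant bound.*

We now show that such constants cannot always be brought close to one. For a 0–1 matrix $W$, write $W(y,y')=\sum_{j,l}W_{jl}\,y_j^2\,y_l'^2$. The following lemma combines birthday repetition [1], a uniformity test modeled on that of Chen and Drucker [6], and the biclique counting of Manurangsi [19].

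**Lemma 5.1.** *Assume ETH and fix $\eta>0$. No polynomial time algorithm, given a rational orthogonal projector $\Pi$ and a 0–1 matrix $W$, both $N\times N$, distinguishes the following cases:*

(Y) *$W(y,y)\ge1-\eta$ for some unit vector $y$ in the range of $\Pi$;*

(N) *$W(y,y')\le\eta$ for all unit vectors $y,y'$ in the range of $\Pi$.*

*Proof.* By Dinur's PCP theorem of quasi-linear size [7] and the sparsification lemma [15], ETH gives a rational $\gamma\in(0,1/2)$ with the following property. For formulas with $n$ clauses, each on three distinct variables, no algorithm running in time $2^{O(\sqrt n\log n)}$ distinguishes satisfiable formulas from those in which at most $(1-2\gamma)n$ clauses can be satisfied. We may assume that $n$ is large.

Let $\Omega=[n]\times[7]$ list the clauses together with their satisfying local assignments. Two elements of $\Omega$ *conflict* if they disagree on a variable. Let $J_m$ be the $m\times m$ matrix with all entries $1/m$, and put
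$$O=(J_n-(1-\gamma)I)\otimes J_7,\qquad \kappa=\gamma/7,\qquad t=\lceil\sqrt n\rceil,\qquad k=Kt,$$
where $K$ is a large integer constant. Note that $\|O\|\le1$.

On $(\mathbb R^\Omega)^{\otimes k}$, let $O_i$ act as $O$ on the $i$th factor, and let $\bar O=\frac1k\sum_i O_i$. Let $\Pi$ be the spectral projector of $\bar O$ for eigenvalues at least $\kappa/2$. It is rational, being a sum of tensor products of the spectral projectors of $O$. For $S,S'\in\Omega^k$, let $W_{SS'}=1$ exactly when no entry of $S$ conflicts with an entry of $S'$. The construction takes time polynomial in $N=(7n)^k=2^{O(\sqrt n\log n)}$.

Suppose that the formula is satisfiable. Let $u$ be the normalized indicator of the $n$ elements given by a satisfying assignment. Then $u^\top Ou=\kappa$ and $W(u^{\otimes k},u^{\otimes k})=1$. The spectral distribution of $\bar O$ at $u^{\otimes k}$ is that of an average of $k$ independent variables in $[-1,1]$ with mean $\kappa$. By Chebyshev's inequality,
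$$(5.1)\qquad\text{its mass below }3\kappa/4\text{ is }o(1).$$
Thus $\|\Pi u^{\otimes k}-u^{\otimes k}\|=o(1)$, and (Y) holds.

Now suppose that at most $(1-2\gamma)n$ clauses can be satisfied. Call $A\subseteq\Omega$ *thin* if it involves at most $(1-\gamma)n$ clauses. If no element of $A$ conflicts with an element of $A'$, then one of the two sets is thin. Indeed, on each clause involved in both sets they contain the same single local assignment, and these assignments are mutually consistent.

Let $A$ be thin, with coordinate projection $P_A$. If $f$ is supported on $A$ and $F_x=\sum_af_{x,a}$, then the Cauchy–Schwarz inequality gives
$$7f^\top Of=\tfrac1n\Big(\sum_xF_x\Big)^2-(1-\gamma)\sum_xF_x^2\le0 .$$
Since $e^s\le1+s+s^2$ on $[-1,1]$, we get $\|P_Ae^{\kappa O/4}P_A\|\le1+\kappa^2/16$. Also $\Pi\preceq e^{-\kappa^2k/8}(e^{\kappa O/4})^{\otimes k}$. Hence every unit $y$ in the range of $\Pi$ satisfies
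$$(5.2)\qquad\sum_{S\in A^k}y_S^2\le\|P_A^{\otimes k}\,\Pi\,P_A^{\otimes k}\|\le e^{-\kappa^2k/16}.$$

For unit $y,y'$ in the range of $\Pi$, independently draw $S_1,\dots,S_t$ from the distribution $(y_S^2)$ and $S'_1,\dots,S'_t$ from $(y_S'^2)$. By two applications of Jensen's inequality, all $W_{S_iS'_j}$ equal one with probability at least $W(y,y')^{t^2}$. On that event, the entries of the $S_i$ or those of the $S'_j$ form a thin set. By (5.2) and a union bound,
$$W(y,y')^{t^2}\le2\cdot2^{7n}e^{-\kappa^2kt/16}\le\big(2^8e^{-\kappa^2K/16}\big)^{t^2}.$$
For large $K$, this gives (N). □

**Theorem 5.2.** *Assume ETH and fix $r\ge1$. There is no PTAS for (1.1) on patterns that are subgraphs of the trees $T_{r,m}$, $m\ge1$.*

*Proof.* Given $\Pi$ and $W$, write $z=(z_0,\zeta)\in\mathbb R^{1+N}$ and $y=\Pi\zeta$. Build a weighted subgraph of $T_{r,2N+1}$ as follows.

- The root has $N+1$ leaves, whose weights are $z_0$ and the entries of $\zeta-y$.
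- For each $j\le N$, a path of length $r$ leaves the root, with successive weights $y_j,\ z_0/4,\dots,z_0/4$.
- The far end of the $j$th path has $N$ leaves, with weights $W_{jl}y_l/4$ for $l\le N$.

For $\lambda\ge1$ and $t,\beta\in[0,1]$, define
$$g_r=\frac1{\lambda-\beta/(16\lambda)},\qquad g_i=\frac1{\lambda-tg_{i+1}/16}\quad(1\le i<r),\qquad g_\lambda(t,\beta)=g_1 .$$
By induction, $1/\lambda\le g_i\le2$. The function $g_\lambda$ is decreasing in $\lambda$ and nondecreasing in $t$ and $\beta$. It is 1-Lipschitz in $\beta$, and strictly increasing in $\beta$ when $t>0$. Also $g_\lambda(0,0)=1/\lambda$.

Let $z$ be a unit vector, $s=\|y\|^2$ and $\beta_j=\sum_lW_{jl}y_l^2\le s$. Perform Gaussian elimination on $\lambda I-M(z)$ from the leaves to the root. All pivots before the last are positive, and the last equals $-F_\lambda(z)$, where
$$F_\lambda(z)=\frac{1-s}\lambda+\sum_jy_j^2\,g_\lambda(z_0^2,\beta_j)-\lambda .$$
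Thus $\lambda_{\max}(M(z))<\lambda$ if and only if $F_\lambda(z)<0$.

For $b\in\{0,1\}$, consider the continuous, strictly decreasing function
$$f_b(\lambda)=\max_{0\le s\le1}\Big[\frac{1-s}\lambda+s\,g_\lambda(1-s,bs)\Big]-\lambda .$$
Since $f_0(1)\ge0$, the function $f_0$ has a zero $\lambda_0\ge1$. For $b=0$, the bracket equals $1/\lambda$ at both endpoints and is at least $1/\lambda$ in between. So its maximum is attained at some $s\in(0,1)$. Strict monotonicity in $\beta$ then gives $f_1(\lambda_0)>0$. Choose rationals $\lambda_1,\lambda_2$ with $\lambda_0<\lambda_1<\lambda_2$ and $f_1(\lambda_2)>0$, and choose
$$0<\eta<\min\{-f_0(\lambda_1),\,f_1(\lambda_2)\}.$$
These constants depend only on $r$.

In case (N), every unit $z$ has $z_0^2\le1-s$ and $\sum_jy_j^2\beta_j\le\eta$. Hence $F_{\lambda_1}(z)\le f_0(\lambda_1)+\eta<0$, and $\sigma<\lambda_1$.

In case (Y), with witness $y^*$, take $z=(\sqrt{1-s},\sqrt s\,y^*)$, where $s$ attains $f_1(\lambda_2)$. Then $\sum_jy_j^2(s-\beta_j)\le\eta$. Hence $F_{\lambda_2}(z)\ge f_1(\lambda_2)-\eta>0$, and $\sigma\ge\lambda_2$.

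A PTAS would separate the two cases, contrary to Lemma 5.1. □

Combining Theorems 4.2 and 5.2 gives the second classification.

**Theorem 5.3.** *Assume ETH, and let $\mathcal G$ be a class that excludes a fixed minor. Then $\mathrm P(\mathcal G)$ has a PTAS if and only if for every $r$ there is an $m$ with $T_{r,m}\notin\mathcal G$.*

*Remark.* Theorem 4.1 of [23] asserts a PTAS for (1.1) with the extra constraint $z\ge0$. Appending the slices $-C^{(k)}$ reduces (1.1) to that problem without changing the pattern, so the assertion conflicts with ETH. The grid used there does not have the stated accuracy. Its points have at most $d$ nonzero entries, so for $q$ equal slices it attains at most a fraction $\sqrt{d/q}$ of the optimum. We have not used that theorem.

We close by showing that Theorem 5.3 needs its assumption on minors. Let $\mathcal D_\Delta$ be the class of bipartite graphs in which every vertex has at most $\Delta$ neighbors of degree greater than one. It omits $T_{r,\Delta+1}$ for every $r$.

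**Theorem 5.4.** *There is a constant $\Delta$ such that, assuming ETH, $\mathrm P(\mathcal D_\Delta)$ has no PTAS.*

*Proof.* Use the construction in Lemma 5.1 with $\eta=1/100$. Let $f:[-1,1]\to[0,1]$ be continuous, equal to 0 on $[-1,\kappa/2]$ and equal to 1 on $[3\kappa/4,1]$. Put
$$A=f(\bar O)\otimes J_k=f(\bar O\otimes J_k),\qquad \Pi'=\Pi\otimes J_k,\qquad W'=W\otimes kJ_k .$$
Then $\|A\|\le1$, the range of $A$ lies in that of $\Pi'$, and property (N) passes from $(\Pi,W)$ to $(\Pi',W')$.

Powers of lazy random walks on explicit constant-degree expanders (see [7]) approximate $J_n$ and $J_k$ to any fixed accuracy in norm, with $O(1)$ nonzero entries in each row and column. The matrix
$$\bar O\otimes J_k=(I\otimes J_k)\Big(\sum_iO_i\otimes e_ie_i^\top\Big)(I\otimes J_k)$$
therefore has such approximations too. Approximating $f$ by a fixed polynomial, we can compute a rational $\tilde A$ with $\|\tilde A-A\|\le1/100$ and at most a constant number $\Delta$ of nonzero entries in each row and column.

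Take vertices $i$ and $i'$ for each index $i$ of $A$, and write $z=(z_0,\zeta)$ and $y=\Pi'\zeta$. Give the edge $ij'$ weight $z_0A_{ij}$. Attach to each $i$ leaves of weights $\zeta_l$, and to each $j'$ leaves of weights $W'_{jl}y_l$, one for each index $l$. Replacing $A$ by $\tilde A$ puts the pattern in $\mathcal D_\Delta$ and changes $\sigma$ by at most $1/100$. So it suffices to exhibit a gap for $A$.

If the formula is satisfiable, let $y^*=u^{\otimes k}\otimes k^{-1/2}(1,\dots,1)$. By (5.1), both $Ay^*$ and $\Pi'y^*$ are within $o(1)$ of $y^*$. Take $z=(1/\sqrt3,\sqrt{2/3}\,y^*)$. Let $w$ equal $y_i^*/\sqrt3$ at $i$ and $i'$, and $y_i^*y_l^*/\sqrt6$ at their $l$th leaves. Then $\|w\|=1$ and $w^\top M(z)w=2/\sqrt3-o(1)>1.15$.

In case (N), let $z$ be a unit vector, $\lambda=1.1$ and $\beta_j=\sum_lW'_{jl}y_l^2\le1$. Then $A\operatorname{diag}(\beta_j)A\preceq\eta I$ and $0<(\lambda-\beta_j/\lambda)^{-1}\le1/\lambda+5\beta_j$. Eliminating the leaves and the vertices $j'$ from $\lambda I-M(z)$ leaves
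$$\Big(\lambda-\frac{\|\zeta\|^2}\lambda\Big)I-z_0^2A\operatorname{diag}\Big(\frac1{\lambda-\beta_j/\lambda}\Big)A\ \succeq\ \Big(\lambda-\frac1\lambda-5\eta\Big)I\ \succ\ 0 .$$
Hence $\sigma<1.1$. A PTAS would separate the two cases and contradict ETH. □

Thus bounded-degree patterns admit a PTAS, but under ETH attaching leaves to them can destroy it. Which classes without an excluded minor admit a PTAS remains open.
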